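# Learning Additive Dynamics in Exponential Families: Convex Losses and Simple Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Streams of counts, indicators and other structured observations are often tracked with an exponential family whose mean follows a linear recursion with unknown coefficients. Hall and Willett showed that dynamic mirror descent can learn these coefficients online, provided that the negative log-likelihood is convex in the mean. This paper asks which families have that property. For bounded observations the answer is geometric: a convex body is the mean space of such a family if and only if it is a simple polytope. If every observation is an extreme point, as with binary statistics, the polytope must be a product of simplices. In general, such a family is the product of a Gaussian family and one that behaves like independent Poisson counts near each extreme point. Whenever convexity fails, efficient proper learning of the coefficients is impossible unless NP = RP.

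## 1 Introduction

A forecaster monitoring a network rarely knows in advance how activity at one node affects the others. It must estimate these influences from the stream it is trying to predict. A common model draws each observation from an exponential family and lets the mean depend linearly on past observations and side information. Autoregressive Gaussian models and self-exciting Poisson processes both have this form.

Hall and Willett [1, Section 5.2] gave an economical method for such *additive dynamics*. The mean predicted by their dynamic mirror descent (DMD) algorithm is an affine function of the unknown coefficients, so a single run of DMD supplies the predictions of every candidate model. Online gradient descent then learns the coefficients, *if the loss is convex in the mean parameter*. They note that this may fail, and list the Gaussian, Poisson, binomial and exponential families, among "many others", as cases where it holds.

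The first three examples are correct. The fourth is not: its loss $\log\mu+x/\mu$ is concave for $\mu>2x$. What, then, are the others? Could the method track correlated indicators, rankings, directions or overdispersed counts?

Later work sharpened the regret bound for known dynamics [2] without addressing this question. The same hypothesis, stated as convexity of a Bregman divergence in its second argument, is assumed in distributed DMD [3] and in stabilized mirror descent [4]. Statisticians have examined it for particular families, including scalar generalized linear models [5] and Gaussian covariance models [6]. The closest general result we know is the differential criterion of Bauschke and Borwein [7]. That criterion alone puts no restriction on the domain, since squared Euclidean distance satisfies it on every convex set. This paper shows that strong restrictions appear once the divergence comes from a probability model, and determines exactly which bounded domains remain.

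### 1.1 Organization of paper and main contributions

Section 2 fixes notation. Section 3 shows that convexity is necessary for efficient proper learning of additive dynamics. Section 4 gives a structure theorem for every family with a convex loss. Section 5 contains the main result, that the possible bounded mean spaces are exactly the simple polytopes, together with a sharper result for combinatorial models. Section 6 treats examples and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem formulation

We identify an observation with its sufficient statistic $x\in\mathbb R^d$. Let $\nu$ be a Borel measure on $\mathbb R^d$ that is not carried by an affine hyperplane, and let
$$Z(\theta)=\log\int e^{\langle\theta,x\rangle}\,\nu(dx).$$
All families are assumed regular, meaning that $\{Z<\infty\}$ is nonempty and open. The *mean space* $C$ is the closed convex hull of the support of $\nu$.

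The map $\nabla Z$ is a diffeomorphism from $\{Z<\infty\}$ onto $\operatorname{int}C$. Its inverse is $\theta(\mu)=\nabla Z^*(\mu)$, where $Z^*$ is the convex conjugate [8, Chapter 9]. Let $P_\mu$ be the member of the family with mean $\mu$, and let $V(\mu)$ be its covariance matrix. Put $H(\mu)=V(\mu)^{-1}=\nabla^2Z^*(\mu)$. The loss of predicting $\mu$ when $x$ is observed is
$$L_x(\mu)=-\log\frac{dP_\mu}{d\nu}(x)=Z(\theta(\mu))-\langle\theta(\mu),x\rangle .$$

**Definition 1 (Mean-convexity).** The family is *mean-convex* if $L_x$ is convex on $\operatorname{int}C$ for every $x$ in the support of $\nu$.

Since $L_x$ is affine in $x$, it is equivalent to require this for all $x\in C$. The definition concerns the whole family. A family that fails it may still have a convex loss on a restricted range of means and observations.

We use the criterion of [7] in the following form.

**Lemma 2.** *For $x\in C$ and $\mu\in\operatorname{int}C$, let $\mu_\tau=x+\tau(\mu-x)$. Wherever $\tau>0$ and $\mu_\tau\in\operatorname{int}C$,*
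$$\frac{d}{d\tau}\big[\tau H(\mu_\tau)\big]=\nabla^2L_x(\mu_\tau).\tag{1}$$
*Thus the family is mean-convex if and only if every such function $\tau H(\mu_\tau)$ is nondecreasing in the positive semidefinite order.*

## 3 Learning additive dynamics

Under the additive model of [1] with coefficients $\alpha\in[-1,1]^n$, the DMD predictions satisfy
$$\widehat\mu_{\alpha,t+1}=A_t\big[(1-\eta_t)\widehat\mu_{\alpha,t}+\eta_tx_t\big]+B_t\alpha+c_t,$$
with an initial value that does not depend on $\alpha$. Fix a compact set $\mathcal K\subset\operatorname{int}C$ and a bounded set $\mathsf X$ of observations. An instance is *admissible* if $x_t\in\mathsf X$ and $\widehat\mu_{\alpha,t}\in\mathcal K$ for all $\alpha$ and $t$.

A *proper* forecaster chooses $\widehat\alpha_{t+1}\in[-1,1]^n$ after seeing $x_t$ but before seeing $(A_t,B_t,c_t)$. It then predicts $\widehat\mu_{\widehat\alpha_{t+1},t+1}$. Algorithm 3 of [1] is of this kind. The regret against $\alpha$ is
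$$R_T(\alpha)=\sum_{t=1}^T\Big[L_{x_t}(\widehat\mu_{\widehat\alpha_t,t})-L_{x_t}(\widehat\mu_{\alpha,t})\Big].$$
For computational statements, we assume that a dense subset of the support of $\nu$ has finite encodings.

**Theorem 3 (Convexity and efficient learning).**

*(a) If the family is mean-convex, online gradient descent achieves $R_T(\alpha)=O(\sqrt{nT})$ for all $\alpha$ on all admissible instances.*

*(b) Otherwise there are $\mathcal K$ and $\mathsf X$ with the following property. Unless NP = RP, for no $\delta>0$ does a polynomial-time proper forecaster achieve $\mathbb ER_T(\alpha)\le\operatorname{poly}(n)\,T^{1-\delta}$ for all $\alpha$ on all admissible instances.*

Part (a) is the argument of [1]. Part (b) shows that replacing gradient descent by another efficient update cannot remove the hypothesis. The hard instances have $A_t=0$, so they also satisfy the contractivity assumption of [1].

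## 4 Structure of mean-convex families

The Gaussian and Poisson examples turn out to govern every mean-convex family.

**Theorem 4 (Gaussian factor and Poisson corners).** *Let the family be mean-convex.*

*(a) In suitable linear coordinates, it is the product of a Gaussian family with identity covariance and a mean-convex family whose mean space contains no line. Either factor may be absent.*

*(b) Suppose $C$ contains no line. Every extreme point $v$ of $C$ is an atom, and*
$$P_\mu(\{v\})\ge\exp\big(-(v-\mu)^\top H(\mu)(v-\mu)\big).\tag{2}$$
*In particular, a bounded set contains only finitely many extreme points.*

*(c) Translate such an extreme point to $0$. There is a basis $z_1,\dots,z_d$ of $\mathbb R^d$ with*
$$\operatorname{conv}\{0,z_1,\dots,z_d\}\subseteq C\subseteq\operatorname{cone}\{z_1,\dots,z_d\},$$
*and $z_j$ is the nonzero support point nearest to $0$ on its ray. Let $\mu=\sum_j\lambda_jz_j\in\operatorname{int}C$. As $\tau\downarrow0$, the restriction of $\tau^{-1}P_{\tau\mu}$ to $\mathbb R^d\setminus\{0\}$ converges weakly to $\sum_j\lambda_j\delta_{z_j}$. Moreover,*
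$$V(\mu)\preceq\sum_j\lambda_jz_jz_j^\top,\qquad P_\mu(\{0\})\le e^{-\sum_j\lambda_j}.\tag{3}$$

Independent Poisson counts give equality in both parts of (3).

The proof of (c) studies the rare departures from an extreme point. In the limit, the rate of each kind of departure is log-concave and homogeneous of degree one in $\mu$, and hence concave. These rates add up to a linear function, so each one is linear. An exponential family can accommodate only $d$ such rates.

A closed convex set containing no line has an extreme point. So if the second factor in (a) is present, $\nu$ charges a proper affine subspace. This gives a characterization of the Gaussian.

**Corollary 5.** *A mean-convex family whose sufficient statistic has a Lebesgue density is Gaussian with fixed covariance.*

## 5 Bounded observations

The regret theorem for additive dynamics in [1] assumes bounded observations. In that setting the restriction on $C$ in Theorem 4 is the only one.

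### 5.1 Simple polytopes

A $d$-dimensional polytope is *simple* if each vertex lies on exactly $d$ facets, or equivalently on exactly $d$ edges. The cube and dodecahedron are simple, while the octahedron and square pyramid are not.

**Theorem 6 (Classification of bounded mean spaces).** *For a compact convex set $C\subset\mathbb R^d$ with nonempty interior, the following are equivalent.*

1. *$C$ is a simple polytope.*
2. *$C$ is the mean space of a finitely supported family with $\nabla^2L_x\succeq I$ on $\operatorname{int}C$ for all $x\in C$.*
3. *$C$ is the mean space of a mean-convex family.*
4. *$C$ is the mean space of a family with $\nabla^2L_x\succeq-\rho I$ on $\operatorname{int}C$ for all $x\in C$ and some finite $\rho\ge0$.*

By the last condition, on any other convex body no choice of base measure and quadratic regularizer makes all the losses convex.

The family in condition 2 is explicit. Write $C=\{x:s_i(x)\ge0\text{ for all }i\}$, with one affine function $s_i$ for each facet. Let $I_v$ index the facets through the vertex $v$. By compactness, there is $\epsilon\in(0,1]$ such that for each $y\in C$ the set $\{i:s_i(y)<3\epsilon\}$ lies in some $I_v$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\epsilon]$ and to $1$ on $[2\epsilon,\infty)$. For a positive integer $k$, define
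$$\psi(x)=\tfrac12|x|^2+\sum_is_i(x)\log s_i(x),\qquad \pi(j)=\frac{j^je^{-j}}{j!},$$
$$\mathcal G_v=\{x: ks_i(x)\in\{0,1,2,\dots\}\text{ for all }i\in I_v\},$$
with $0\log0=0$ and $\pi(0)=1$. The base measure is
$$\nu_k=\sum_v\ \sum_{x\in\mathcal G_v\cap C}e^{-k\psi(x)}\prod_{i\in I_v}\pi(ks_i(x))\prod_{i\notin I_v}\omega(s_i(x))\ \delta_x .\tag{4}$$
It satisfies condition 2 for every sufficiently large $k$.

Two ingredients come from toric geometry. The function $\sum_is_i\log s_i$ is Guillemin's potential [10]. Approximating such potentials through sums over lattice points is the subject of toric Bergman kernel asymptotics [11]. That work uses a single lattice adapted to every vertex, which a general simple polytope does not have. Construction (4) instead overlays a separate grid for each vertex, and we prove the required estimates directly.

### 5.2 Combinatorial models

In models of subsets, graphs and permutations, every observation is typically an extreme point of $C$. The additional support points in (4) are then unavailable, and far fewer polytopes remain.

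**Theorem 7 (Statistics in convex position).** *Suppose $C$ is bounded and $\nu$ is carried by its extreme points. If the family is mean-convex, then $C$ is affinely equivalent to a product of simplices. Conversely, counting measure on the vertices of a product of simplices generates a mean-convex family.*

With counting measure as the base, the only mean-convex models of this type are therefore collections of independent categorical variables.

## 6 Examples

**Continuous observations.** The exponential, gamma, beta, Dirichlet, Wishart and von Mises–Fisher families have no atoms, and their mean spaces contain no line. Theorem 4(b) excludes all of them, as well as the Gaussian family with unknown variance.

**Counts.** Suppose the support lies in $\{0,1,2,\dots\}^d$ and contains $0$ and the unit vectors. Then (3) requires $V(\mu)\preceq\operatorname{diag}(\mu)$. Overdispersion in any direction, at any mean, rules out mean-convexity. The negative binomial family is one example.

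**Correlated indicators.** The email experiment in [1] models employees by independent Bernoulli variables. Suppose these are replaced by an Ising model with node and edge statistics. If the graph contains a path on three nodes, fixing the other nodes gives a face of $C$ with eight vertices and dimension 5 or 6. A product of simplices with eight vertices has dimension 3, 4 or 7. By Theorem 7, the Ising family is mean-convex exactly when its graph has maximum degree at most one.

**Subsets and rankings.** Indicator vectors of $r$-element subsets of an $n$-element set form a polytope of dimension $n-1$, with $r(n-r)$ edges at each vertex. Theorem 6 excludes it for $2\le r\le n-2$. Rank vectors of three or more items form the permutohedron. It is simple but has a hexagonal face, so Theorem 7 excludes it. Both conclusions hold for every choice of positive base weights.

## 7 Conclusions and future directions

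Convexity in the mean determines whether additive dynamics can be learned efficiently by a proper forecaster, and it is a restrictive property. It forces a bounded mean space to be a simple polytope, although every simple polytope does carry a suitable family.

Theorem 6 classifies mean spaces and does not list all suitable base measures. It would be useful to know how few support points a given polytope needs. For unbounded mean spaces we have proved only necessary conditions, and we do not know whether every simple polyhedron occurs. Finally, Theorem 3(b) places no restriction on improper forecasters.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We have $\nabla L_x(\mu)=H(\mu)(\mu-x)$. The third derivative of $Z^*$ is symmetric, so
$$\nabla^2L_x(\mu)=H(\mu)+H'(\mu)[\mu-x],$$
where the last term is a directional derivative. Evaluating at $\mu_\tau$ and using $\mu_\tau-x=\tau(\mu-x)$ gives (1). $\square$

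### A.2 Proof of Theorem 3

(a) Write $\widehat\mu_{\alpha,t}=\widehat\mu_{0,t}+K_t\alpha$. The loss is convex in $\alpha$, with gradient $K_t^\top g$ for a uniformly bounded vector $g$. Also
$$\|K_t^\top g\|_1=\max_{\alpha\in[-1,1]^n}\langle g,K_t\alpha\rangle\le|g|\operatorname{diam}\mathcal K.$$
The cube has diameter $2\sqrt n$, so the standard bound for online gradient descent [9] gives the claim.

(b) By continuity, there are an encodable observation $x$ and rational vectors $\mu_0,w$ such that $L_x$ is strictly concave on the segment $\mathcal K=[\mu_0-w,\mu_0+w]\subset\operatorname{int}C$. Put $\mathsf X=\{x\}$ and
$$\gamma=L_x(\mu_0)-\tfrac12\big[L_x(\mu_0+w)+L_x(\mu_0-w)\big]>0.$$

Take a graph with $n$ nodes and $m\ge1$ edges, and start the recursion at $\mu_0$. In each round, draw an independent uniform edge with a uniform orientation $(i,j)$, and set
$$A_t=0,\qquad c_t=\mu_0,\qquad B_t\alpha=\tfrac12(\alpha_i-\alpha_j)w.$$
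The expected loss $g(\alpha)=\mathbb EL_x(\mu_0+B_t\alpha)$ is concave on the cube. At sign vectors it equals $L_x(\mu_0)-\gamma\operatorname{cut}(\alpha)/m$. Let $\alpha^*$ be a maximum cut. Since the forecaster is proper,
$$\mathbb ER_T(\alpha^*)=\sum_{t=2}^T\mathbb E\big[g(\widehat\alpha_t)-g(\alpha^*)\big].$$

Choose $t\in\{2,\dots,T\}$ uniformly, and round $\widehat\alpha_t$ to a random sign vector $\sigma$ with that mean. By Jensen's inequality,
$$\mathbb E\big[\operatorname{cut}(\alpha^*)-\operatorname{cut}(\sigma)\big]\le\frac{m\,\mathbb ER_T(\alpha^*)}{\gamma(T-1)}.$$
The assumed regret bound makes this at most $1/2$ for some $T=\operatorname{poly}(n)$. Then $\sigma$ is a maximum cut with probability at least $1/2$. Maximum cut is NP-hard [14], so NP = RP. $\square$

### A.3 Proof of Theorem 4

**Step 1: the Gaussian factor.** Let $E$ be the space of directions of lines contained in $C$. For $w\in E$ and $x\in C$, the function $L_{x+sw}=L_x-s\langle\theta(\cdot),w\rangle$ is convex for every real $s$. Hence $\langle\theta(\cdot),w\rangle$ is affine, and $H(\mu)w$ does not depend on $\mu$.

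Fix $\mu_0\in\operatorname{int}C$. Choose coordinates in which $H(\mu_0)=I$ and $E=\mathbb R^e\times\{0\}$. Then $H$, and therefore $\nabla^2Z$, is everywhere block diagonal with first block $I_e$. The moment generating function of $P_{\mu_0}$ consequently factors near the origin. Under $P_{\mu_0}$, the first $e$ coordinates are Gaussian with identity covariance and are independent of the rest.

Exponential tilting preserves this structure. The loss splits as a sum, so the second factor is mean-convex, and its mean space contains no line. This proves (a). From now on, assume that $C$ contains no line.

**Step 2: $Z$ is finite everywhere.** Suppose the ray $\{\mu_0+\tau w:\tau\ge0\}$ lies in $C$, with $w\ne0$. Lemma 2 gives $H(\mu_0+\tau w)\succeq H(\mu_0+w)/\tau$ for $\tau\ge1$. The slope of $Z^*$ along this ray therefore tends to infinity. Along every other ray from $\mu_0$, the function $Z^*$ is eventually infinite. A closed proper convex function that is superlinear in every direction has an everywhere finite conjugate [13, Corollary 13.3.1]. In particular, $\nu$ is finite and has all moments.

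**Step 3: atoms.** For $x\in C$ and $\mu\in\operatorname{int}C$, let $\varphi(\tau)=Z^*(x+\tau(\mu-x))$. Lemma 2 gives $\tau\varphi''(\tau)\le\varphi''(1)$ on $(0,1]$. Taylor's formula at $1$ and lower semicontinuity at $0$ yield
$$Z^*(x)\le Z^*(\mu)+\langle\theta(\mu),x-\mu\rangle+(x-\mu)^\top H(\mu)(x-\mu).\tag{5}$$

Let $v$ be an exposed point, so that some $b$ satisfies $\langle b,x-v\rangle>0$ on $C\setminus\{v\}$. Then
$$Z^*(v)\ge\lim_{s\to\infty}\Big(-\log\int e^{-s\langle b,x-v\rangle}\nu(dx)\Big)=-\log\nu(\{v\}).$$
Together with (5), this proves (2) for exposed points. Each bounded set thus contains finitely many exposed points. Every extreme point is a limit of exposed points [13, Theorem 18.6], so every extreme point is exposed. This proves (b).

**Step 4: rescaling at an extreme point.** Take $v=0$, with $b$ as above. Let $\Gamma=\bigcup_{s>0}s\operatorname{int}C$, an open convex cone, and fix $\mu_0\in\operatorname{int}C$.

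By Lemma 2, $\tau H(\tau\mu)$ converges as $\tau\downarrow0$ for each $\mu\in\Gamma$, and it is bounded locally uniformly in $\mu$. Integrating along segments shows that
$$\vartheta(\mu)=\lim_{\tau\downarrow0}\big[\theta(\tau\mu)-\theta(\tau\mu_0)\big]$$
exists on $\Gamma$.

The derivative of $\theta(\tau\mu_0)$ with respect to $\log\tau$ is $\tau H(\tau\mu_0)\mu_0$. Denote its limit by $a$. It follows that
$$\frac{\theta(\tau\mu)}{\log\tau}\to a,\qquad\vartheta(s\mu)=\vartheta(\mu)+a\log s\quad(s>0).\tag{6}$$

The gradient of $L_0=Z\circ\theta$ at $\tau\mu$ is $\tau H(\tau\mu)\mu$, which stays bounded. So $L_0(\tau\mu)$ stays bounded, and $L_0(\tau\mu)-L_0(\tau\mu_0)\to0$. For fixed $\mu\in\Gamma$, we obtain
$$\log\frac{dP_{\tau\mu}}{d\nu}(x)=\big(\langle a,x\rangle+o(1)|x|\big)\log\tau+O(1),\tag{7}$$
with error terms uniform in $x$. We also obtain
$$\frac{dP_{\tau\mu}}{dP_{\tau\mu_0}}(x)\to f_x(\mu):=e^{\langle\vartheta(\mu),x\rangle},\tag{8}$$
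locally uniformly in $x$. The left side of (8) is log-concave in $\mu$ for $x\in C$. Hence $f_x$ is log-concave.

**Step 5: the departures concentrate on a hyperplane.** Let $B\subset C\setminus\{0\}$ be compact. Markov's inequality for $\langle b,x\rangle$ gives $P_{\tau\mu_0}(B)=O(\tau)$. If $\nu(B)>0$ and $\langle a,x\rangle<1$ on $B$, this contradicts (7). So $\nu$ is carried by
$$\{0\}\cup\{x:\langle a,x\rangle\ge1\}.\tag{9}$$

Suppose some $w\in C\setminus\{0\}$ had $\langle a,w\rangle=0$. By Step 2 and (9), $Z(\theta-sa)\to\log\nu(\{0\})$ as $s\to\infty$, for every $\theta\in\mathbb R^d$. Thus $Z^*(w)\ge\langle\theta,w\rangle-\log\nu(\{0\})$ for every $\theta$, contradicting (5).

Therefore $\langle a,\cdot\rangle>0$ on $C\setminus\{0\}$. The closed convex set $C\cap\{\langle a,x\rangle\le1\}$ contains no ray from $0$, so it is compact. By convexity, $|x|\le R\langle a,x\rangle$ on the support of $\nu$, for some $R$. Now (7) gives, for each $\delta>0$,
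$$\int_{\langle a,x\rangle\ge1+\delta}(1+|x|^2)\,P_{\tau\mu}(dx)=o(\tau).\tag{10}$$

The restrictions of $\tau^{-1}P_{\tau\mu_0}$ to $\{x\ne0\}$ have mass at most $\langle a,\mu_0\rangle$, by (9), and are tight, by (10). Let $\Lambda$ be any subsequential weak limit as $\tau\downarrow0$. Its support lies in $\operatorname{supp}\nu\cap\{\langle a,x\rangle=1\}$. Passing to the limit in the mean of $P_{\tau\mu}$, using (8) and (10), gives
$$\mu=\int x\,f_x(\mu)\,\Lambda(dx)\qquad(\mu\in\Gamma).\tag{11}$$

**Step 6: there are exactly $d$ departures.** For $x\in\operatorname{supp}\Lambda$, equation (6) shows that $f_x$ is homogeneous of degree one. The set $\{f_x\ge1\}$ is convex and contains $\mu/f_x(\mu)$ and $\mu'/f_x(\mu')$. It therefore contains $(\mu+\mu')/(f_x(\mu)+f_x(\mu'))$, which means that
$$f_x(\mu+\mu')-f_x(\mu)-f_x(\mu')\ge0.$$
Pairing (11) with $a$ gives $\int f_x(\mu)\Lambda(dx)=\langle a,\mu\rangle$, so the displayed expression has integral zero. It is continuous in $x$, and hence vanishes on $\operatorname{supp}\Lambda$. Each such $f_x$ is thus the restriction of a linear function.

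By (11), $\operatorname{supp}\Lambda$ contains a basis $z_1,\dots,z_d$. The values $f_{z_j}(\mu)$ determine $\vartheta(\mu)$, which determines $\mu$ through (11). So the linear functions $f_{z_j}$ are independent and serve as coordinates on $\Gamma$.

If $x=\sum_j\beta_jz_j$ lies in $\operatorname{supp}\Lambda$, then $f_x=\prod_jf_{z_j}^{\beta_j}$ is linear. A monomial is linear on an open set only if one exponent is $1$ and the rest are $0$. Hence $\operatorname{supp}\Lambda=\{z_1,\dots,z_d\}$.

Equation (11) now gives $C\subseteq\operatorname{cone}\{z_j\}$, and the other inclusion in (c) follows from convexity. By (9), $z_j$ is the nearest nonzero support point on its ray. The points $z_j$ are therefore independent of the subsequence. Equation (11) identifies their limiting masses as the coordinates $\lambda_j$, which proves the weak convergence.

Finally, Lemma 2 and (10) give
$$V(\mu)\preceq V(\tau\mu)/\tau\to\sum_j\lambda_jz_jz_j^\top.$$
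The function $\tau\mapsto\log P_{\tau\mu}(\{0\})$ is concave and equals $-\tau\sum_j\lambda_j+o(\tau)$ near zero. Its value at $1$ is therefore at most $-\sum_j\lambda_j$. This proves (3). $\square$

### A.4 Proof of Theorem 6

The implications $2\Rightarrow3\Rightarrow4$ are immediate.

For $4\Rightarrow1$, note that $Z$ is finite everywhere because $C$ is bounded. By (1), $\tau(H(\mu_\tau)+\rho I)$ is nondecreasing. Steps 3–6 above then apply with three changes:

- In (2) and (5), replace $H(\mu)$ by $H(\mu)+\rho I$.
- The convergence and local boundedness of $\tau H(\tau\mu)$ follow from those of $\tau(H(\tau\mu)+\rho I)$.
- The function $L_x(\tau\mu)+\rho\tau^2|\mu|^2/2$ is convex in $\mu$. The added term vanishes in the limit, so $f_x$ is still log-concave.

Thus $C$ has finitely many extreme points and coincides with a simplicial cone near each one. It is a simple polytope.

It remains to prove $1\Rightarrow2$. Below, all constants are independent of $k$. The Bregman divergence of $\psi$ is
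$$D(x\|y)=\tfrac12|x-y|^2+\sum_i\kappa(s_i(x),s_i(y)),\qquad\kappa(a,b)=a\log\frac ab-a+b.$$
For $y\in\operatorname{int}C$, define
$$F(y)=\int e^{k\psi(x)-kD(x\|y)}\,\nu_k(dx),\qquad h=\log F.$$

**Lemma 8.** *For all large $k$, the function $h$ and its derivatives of order at most three are bounded on $\operatorname{int}C$, uniformly in $k$.*

**Proof of Lemma 8.** When $ka$ is a nonnegative integer, $\pi(ka)e^{-k\kappa(a,b)}$ is the probability that a Poisson variable with mean $kb$ equals $ka$. Since $C$ is simple, $(s_i)_{i\in I_v}$ is an affine coordinate system. Let $X_v$ be the random point for which the $ks_i(X_v)$, $i\in I_v$, are independent Poisson variables with means $ks_i(y)$. Then
$$F(y)=\sum_v\mathbb E\,g_v(X_v,y),$$
$$g_v(x,y)=e^{-k|x-y|^2/2}\prod_{i\notin I_v}\omega(s_i(x))\,e^{-k\kappa(s_i(x),s_i(y))}.$$
A factor in the product is read as zero when $s_i(x)\le\epsilon$, so $g_v$ is smooth on $\mathbb R^d\times\operatorname{int}C$.

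*Lower bound.* Given $y$, choose $v$ with $s_i(y)\ge3\epsilon$ for all $i\notin I_v$. We have $\mathbb E|X_v-y|^2=O(1/k)$, so $|X_v-y|=O(k^{-1/2})$ with probability at least $1/2$. On this event, for large $k$, every cutoff equals $1$ and every exponent in $g_v$ is $O(1)$. Hence $F$ is bounded below by a positive constant. It now suffices to bound $F$ and its derivatives.

*Differentiation.* Fix $v$, and let $e_j$, $j\in I_v$, be the coordinate directions of $(s_i)_{i\in I_v}$. Write $\partial_j^x$ and $\partial_j^y$ for derivatives along $e_j$, and put
$$\mathcal T_j=\partial_j^x+\partial_j^y,\qquad\mathcal S_j=k^{-1/2}\partial_j^x.$$
A Poisson variable $N$ with mean $\lambda$ satisfies $\frac d{d\lambda}\mathbb E\phi(N)=\mathbb E[\phi(N+1)-\phi(N)]$. Differentiating $\mathbb Eg(X_v,y)$ along $e_j$ therefore replaces $g$ by
$$k\big[g(x+e_j/k,y)-g(x,y)\big]+\partial_j^yg
=\mathcal T_jg+\int_0^1(1-r)(\mathcal S_j^2g)(x+re_j/k,y)\,dr.$$
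All these operators commute with translations. It is thus enough to bound every product of at most six of the $\mathcal T_j$ and $\mathcal S_j$ applied to $g_v$. By the product rule, we may treat each factor of $g_v$ separately.

The Gaussian factor is annihilated by each $\mathcal T_j$ and has bounded $\mathcal S_j$-derivatives. The cutoffs have bounded derivatives. With $\mathcal T=\partial_a+\partial_b$ and $\mathcal S=k^{-1/2}\partial_a$, it remains to show that
$$\mathcal T^p\mathcal S^qe^{-k\kappa(a,b)}=O(1)\qquad(a\ge\epsilon,\ b>0,\ p+q\le6).\tag{12}$$

*The scalar estimate.* Let $m=\min(a,b,1)$. We have
$$\kappa=(a-b)^2\int_0^1\frac{(1-r)\,dr}{b+r(a-b)},\qquad
\partial_a\kappa=\log\frac ab=(a-b)\int_0^1\frac{dr}{b+r(a-b)},\qquad
\partial_a^2\kappa=\frac1a.$$
Writing $u=\log(a/b)$ gives $\kappa=a(e^{-u}-1+u)\ge mu^2/2$. Since $\mathcal T(a-b)=0$, it follows that
$$|\mathcal T^p\kappa|\le p!\,m^{-p}\kappa,\qquad|\mathcal T^p\partial_a\kappa|\le p!\,m^{-p}\sqrt{2\kappa/m}.$$
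Consequently $\mathcal T^p\mathcal S^q(k\kappa)=O(m^{-p-q}(1+k\kappa))$. By the chain rule, the left side of (12) is
$$O\big(m^{-6}(1+k\kappa)^6e^{-k\kappa}\big)=O\big(m^{-6}e^{-k\kappa/2}\big).$$

If $b\ge a/e^2$, then $m\ge\epsilon/e^2$ and this is bounded. Otherwise $\kappa\ge\frac\epsilon2\log(a/b)$. For $k\ge24/\epsilon$ we then have $e^{-k\kappa/2}\le(b/a)^6\le(m/\epsilon)^6$. This proves (12) and the lemma. $\square$

We now finish the proof of the theorem. The measure $\nu_k$ has finite support in $C$. It charges each vertex $v$, because $s_i(v)\ge3\epsilon$ for $i\notin I_v$. Its mean space is therefore $C$.

The function $\psi$ is strongly convex and its gradient diverges at the boundary, so $\nabla\psi$ is a diffeomorphism from $\operatorname{int}C$ onto $\mathbb R^d$. Write the natural parameter as $\theta=k\nabla\psi(y)$. The definition of $F$ gives
$$Z(\theta)=\langle\theta,y\rangle-k\psi(y)+h(y).$$
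With $W=(\nabla^2\psi)^{-1}$, the mean and the loss are
$$\mu=y+\tfrac1kW(y)\nabla h(y),\qquad L_x(\mu)=kD(x\|y)+h(y)-k\psi(x).\tag{13}$$
The map $y\mapsto\mu$ is the composition of $k\nabla\psi$ and $\nabla Z$, so it is a diffeomorphism of $\operatorname{int}C$.

Let $U$ have columns $u_i=\nabla s_i$, and put $G(y)=U^\top U+\operatorname{diag}(s_i(y))$. A null vector of $G(y)$ would be a linear dependence among the normals of the facets through $y$. Since $C$ is simple, there is none. So $G$ is positive definite on all of $C$, and $G^{-1}$ is smooth on a neighborhood of $C$. The Woodbury identity gives
$$W=I-UG^{-1}U^\top,\qquad U^\top W=\operatorname{diag}(s_i)\,G^{-1}U^\top.$$

Put $q=W\nabla h$ and $r=G^{-1}U^\top\nabla h$. By Lemma 8, both are uniformly bounded together with their first two derivatives, and
$$\mu=y+q(y)/k,\qquad s_i(\mu)=s_i(y)\big(1+r_i(y)/k\big).$$
For large $k$, the inverse map $\mu\mapsto y$ therefore has uniformly bounded first and second derivatives. Moreover,
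$$D(x\|y)-D(x\|\mu)=\frac{\langle x-y,q\rangle}k-\frac{|q|^2}{2k^2}+\sum_i\Big[s_i(x)\log\Big(1+\frac{r_i}k\Big)-\frac{s_i(y)r_i}k\Big].$$
This expression and its first two derivatives in $\mu$ are $O(1/k)$, uniformly over $x\in C$ and $\mu\in\operatorname{int}C$. Substituting into (13) gives
$$\nabla^2L_x(\mu)=k\Big(I+\sum_i\frac{s_i(x)}{s_i(\mu)^2}\,u_iu_i^\top\Big)+O(1)\succeq\big(k-O(1)\big)I.$$
Condition 2 follows for large $k$. $\square$

### A.5 Proof of Theorem 7

Counting measure on the vertices of a product of simplices generates independent categorical variables. Their loss is a sum of negative logarithms of affine functions of $\mu$, so it is convex.

Now suppose the family is mean-convex. By Theorem 6, $C$ is a simple polytope, and the support of $\nu$ is its vertex set. For finite support, $P_\mu$ extends continuously to $C$, and on the relative interior of a face it is the family generated by the restriction of $\nu$ to that face [8, Chapter 9]. Convexity passes to limits, so the family on each face is mean-convex.

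**Two-dimensional faces.** We show that each is a triangle or a parallelogram. Consider one with vertices $v_j$, $j\in\mathbb Z/n\mathbb Z$, in cyclic order, where $n\ge4$. Choose coordinates with
$$v_0=0,\qquad v_1=(1,0),\qquad v_{-1}=(0,1).$$
The points $z_j$ of Theorem 4(c) at $v_0$ are $v_1$ and $v_{-1}$.

Write $v_2=(\beta,\zeta)$. By (3) and continuity, the second coordinate has variance at most $\mu_2$ throughout the polygon. On the edge $[v_1,v_2]$ that variance is $\mu_2(\zeta-\mu_2)$, so $\zeta\le1$. The same argument from the other end of $[v_0,v_1]$ gives the reverse inequality. Hence $v_2=(\beta,1)$, and likewise $v_{-2}=(1,\beta')$. If $n=4$, the face is a parallelogram.

Suppose $n\ge5$. Convexity of the polygon gives $\beta,\beta'>1$, and we may assume $\beta\le\beta'$. Every vertex other than $v_0,v_{\pm1},v_{\pm2}$ has coordinate sum greater than $1+\beta$.

Take $\mu=\tau(s,1-s)$ with $0<s<1$. Theorem 4(c) shows that $e^{\theta_j}$ is asymptotic to a positive constant times $\mu_j$ as $\tau\downarrow0$. So each vertex $x=(x_1,x_2)$ satisfies
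$$P_\mu(\{x\})\sim c_x\,\tau^{x_1+x_2}s^{x_1}(1-s)^{x_2},\qquad c_x>0.$$
Since the mean of $x_1+x_2$ is $\tau$,
$$P_\mu(\{0\})=1-\tau+\sum_{x\ne0}(x_1+x_2-1)P_\mu(\{x\}).$$
Therefore
$$\lim_{\tau\downarrow0}\tau^{-1-\beta}\log\frac{P_\mu(\{0\})}{1-\tau}=c\,s^\beta(1-s)+c'\,s(1-s)^\beta,$$
where $c>0$, $c'\ge0$, and $c'=0$ unless $\beta'=\beta$. This limit must be concave in $s$. If $c'=0$ or $\beta<2$, its second derivative is positive near $s=0$. Thus $\beta=\beta'\ge2$.

Applying this at every vertex shows that $v_{j+2}-v_{j-1}=\beta(v_{j+1}-v_j)$, with one value of $\beta$ for all $j$. Hence $v_{j+1}+v_{j-1}-(\beta-1)v_j$ does not depend on $j$. Let $\bar v$ be the average of the vertices. Comparing the average over $j$ with the value at $j=0$ gives
$$(3-\beta)\bar v=(1,1).$$
So $\beta<3$, and $\beta-1=2\cos\phi$ for some $\phi\in(0,\pi/3]$.

The recurrence makes $v_j-\bar v$ an invertible linear image of $(\cos j\phi,\sin j\phi)$. The boundary winds once around $\bar v$, so $\phi=2\pi/n$ and $n\ge6$. In the coordinates at any vertex, $\bar v$ has coordinate sum $1/(1-\cos\phi)$. The second inequality in (3) now gives
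$$1=\sum_jP_{\bar v}(\{v_j\})\le n\exp\Big(-\frac1{1-\cos(2\pi/n)}\Big).$$
The right side is $6e^{-2}<1$ for $n=6$, and at most $ne^{-n^2/(2\pi^2)}<1$ for $n\ge7$. This contradiction proves the claim.

**The whole polytope.** Choose coordinates in which a vertex is $0$ and its neighbors are the unit vectors $e_1,\dots,e_d$. Then $C$ lies in the nonnegative orthant. Any two edges at a vertex of a simple polytope span a two-dimensional face. The edge vectors at $e_j$ are therefore $-e_j$ and, for each $i\ne j$, either $e_i-e_j$ or $e_i$.

None of these vectors increases the $j$th coordinate, so that coordinate is at most $1$ on $C$. They also generate the same lattice as $e_1,\dots,e_d$. Repeating the lattice argument along the connected graph of $C$ shows that every vertex is integral.

Thus $C$ is a simple polytope with vertices in $\{0,1\}^d$. Kaibel and Wolff [12] proved that every such polytope is a product of simplices. $\square$
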